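# Efficient Learning of Real Time Multi-Counter Automata with a Bounded Number of Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial time algorithm that learns deterministic real time automata with several hidden counters from membership and equivalence queries. The number $k$ of counters is fixed, and every run must split into a fixed number $r$ of phases. Within a phase one counter is used without restriction, and each of the others is either untested or monotone. Counterexamples may be arbitrary, and the number of equivalence queries is polynomial in the size of the automaton alone. The hypotheses are not counter automata. They consist of a finite control and a constant number of registers updated by linear constraints.

If pseudorandom functions exist in NC¹, these bounds cannot be met when either $k$ or $r$ is unbounded. In particular they cannot be met for the double counter. Under this assumption the two results settle learnability for all but two of the fixed combinations of unrestricted, partially blind, reversal-bounded and blind counters.

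## 1 Introduction

We study how far efficient learning extends beyond a single counter. The learner asks Angluin's membership and equivalence queries [Ang87] and sees neither the counters nor the instructions sent to them. Let $n$ be the size of the unknown automaton, and let $m\ge2$ bound the lengths of the counterexamples. Automata and phases are defined in Section 3.

**Theorem 1.1** *Fix $k$ and $r$. The language of any deterministic real time automaton with $k$ counters and $r$ phases can be learned exactly with $\mathrm{poly}(n)$ equivalence queries and $\mathrm{poly}(n)\log m$ membership queries, in time $m\cdot\mathrm{poly}(n,\log m)$. Every hypothesis is a deterministic register machine of size $\mathrm{poly}(n)$ with a constant number of registers.*

The bound on queries is the essential part. For fixed $k$ there are only $\mathrm{poly}(n,m)$ configurations within distance $m$ of the start. A learner allowed that many queries can keep building deeper finite automata without ever finding the counters.

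Call a learner *efficient* if it runs in time $\mathrm{poly}(n,m)$, asks $\mathrm{poly}(n,\log m)$ equivalence queries, and uses hypotheses that can be evaluated in polynomial time.

**Theorem 1.2** *Suppose pseudorandom functions exist in NC¹. There is no efficient learner for deterministic real time automata with*

*(a) two unrestricted counters, even with at most $n$ phases;*

*(b) two partially blind counters and a third counter of any of the four kinds named in the abstract;*

*(c) up to $n$ blind counters, and hence one phase.*

*This holds for randomized learners, and even if the learner may ask for the counter values reached on any word.*

Call a counter *strong* if it is unrestricted or partially blind.

**Corollary 1.1** *Fix a list of counters of the four kinds. If at most one is strong, automata with these counters have an efficient learner. Under the assumption of Theorem 1.2 they have none if two counters are unrestricted, or if two are strong and there are at least three in all.*

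Two lists remain open: two partially blind counters, and one partially blind counter with one unrestricted counter. We also leave open whether the hypotheses of Theorem 1.1 can be made counter automata. Our polynomials have large degree, and we make no claim of practicality.

Berman and Roos [BR87] began the study of learning one-counter languages. Fahmy and Biermann [FB93] proposed decomposing the behavior graph of a language into a control structure and a data structure. Fahmy and Roos developed this for one counter in [FR95], which is our starting point, and then for two [FR96]. Their bounds are polynomial in the size of an initial segment of the behavior graph, so they do not conflict with Theorem 1.2. That segment can be exponential in $n$ even for one counter [MPS25].

Bruyère, Pérez and Staquet [BPS22] learn one-counter automata in exponential time with additional kinds of query. The closest earlier result is that of Mathew, Penelle and Sreejith [MPS25], who learn one-counter automata in polynomial time from minimal counterexamples. Their hypotheses, unlike ours, are one-counter automata. We know of no published bound of the kind in Theorem 1.1 for more than one counter.

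We borrow several ideas. Lexicographically least words are used for one counter in [MPS25]. Describing runs by a few iterated cycles is standard in verification [LS05, KT10], and phases resemble bounded context switching [QR05]. The binary search on counterexamples is from [RS93]. The lower bound follows [AK95] in making a machine check repeated copies of its input, and part (b) replaces many zero tests by one as in [CLL+19].

Section 2 explains the method on an example. Section 3 gives the definitions and three structural lemmas, whose detailed proofs are in the Appendix. Section 4 proves Theorem 1.1, and Section 5 proves Theorem 1.2.

## 2 The Learning Algorithm

Let $L$ consist of the words over $\{a,b,c\}$ in which the $a$'s and $b$'s form a balanced bracket string and the number of $c$'s equals the number of $a$'s. One unrestricted counter and one blind counter suffice for $L$.

Every state of the behavior graph of $L$ is reached by an instance $a^{e_1}b^{e_2}c^{e_3}$ of the *pattern* $a^*b^*c^*$. A machine can therefore keep the pattern in its control and the exponents in registers. On $b$ it increments $e_2$, and on $c$ it increments $e_3$. On $a$ it increments $e_1$ if $e_2\le e_1$, and otherwise increments $e_2$, which keeps it in the dead state. It accepts when the three registers are equal.

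The learner keeps a set of patterns and at first believes every small linear rule between them. It might believe that $a$ always increments $e_1$, which identifies $ba$ with $ab$. The counterexample $bac$ refutes that rule. The learner deletes it and keeps the suffix $c$ as a test.

When no rule is left for some move, new patterns are needed. The learner cannot tell which starred words are loops of the unknown control, so it adds polynomially many candidates at once. This is affordable because on *every* pattern the configuration is a piecewise linear function of the exponents, and only polynomially many linear pieces are possible. We show that each batch of candidates supplies a piece that was missing before.

## 3 Definitions and Properties of Real Time Multi-Counter Automata

### 3.1 The Counters

A counter holds an integer, initially zero. Its instructions are increment, decrement, reset to zero and no change. A test returns its sign. We distinguish four kinds of counter [Gre78, Iba78].

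- An *unrestricted* counter may be changed and tested freely.
- A *partially blind* counter is not reset or tested, except that decrementing it at zero rejects the input. An unrestricted counter can simulate it.
- A *reversal-bounded* counter may be tested but not reset. On any run it changes direction at most a fixed positive number of times.
- A *blind* counter is never tested during the run.

### 3.2 The Control Structure

**Definition 3.1** A *real time $k$-counter automaton* has a finite set of states, an initial state and an alphabet $\Sigma$. Each state tests some subset of the counters. The state, the next input letter and the test results determine the next state and one instruction for each counter.

A *configuration* is a pair $(q,x)$ with $q$ a state and $x\in\mathbb Z^k$. It is accepting if $x\in\mathrm{Acc}_q$, where $\mathrm{Acc}_q$ is a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_s$ with $b,p_i\in\mathbb Z^k$. The automaton has *size* at most $n$, where $n\ge2$, if $n$ bounds the number of states, the number of letters and the absolute values of the entries of these vectors.

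Acceptance by final state and by the signs of the counters are special cases. We write $c\cdot w$ for the configuration reached from $c$ on $w$, and $[w]$ when $c$ is the initial configuration.

### 3.3 Phases

A counter is *monotone* on a piece of a run if it is not reset there and is not both incremented and decremented.

**Definition 3.2** A piece of a run is a *phase* if, apart from one *free* counter, every counter is untested or monotone on it. An automaton *has $r$ phases* if each run from the initial configuration can be cut into at most $r$ phases.

The free counter may change from phase to phase, and the cuts need not be visible in the input. The automata of [FR95] have $k=r=1$. If at most one counter is strong, we make it free and cut at the reversals of the reversal-bounded counters. Thus Corollary 1.1 follows from the two theorems.

Fix an automaton of size $n$ with $r$ phases and language $L$. We add a *clock*, an untested counter that is incremented at every step and ignored by acceptance. From now on $k$ includes the clock. Words that reach the same configuration then have the same length. Outside Section 5, all constants and polynomials depend only on $k$ and $r$.

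### 3.4 Patterns and the Behavior Graph

Write $u\sim v$ if $uz\in L\Leftrightarrow vz\in L$ for all $z$. The classes of $\sim$ are the states of the *behavior graph*. Clearly $[u]=[v]$ implies $u\sim v$.

A *pattern* is an expression $T=u_0y_1^*u_1\cdots y_j^*u_j$, where the $y_i$ are nonempty words. The words $u_i$ are its *connectors*, and its *size* is $\sum|u_i|+\sum|y_i|$. For $e\in\mathbb N^j$, the *instance* $T(e)$ is $u_0y_1^{e_1}u_1\cdots y_j^{e_j}u_j$.

A *linear condition* is a system of linear inequalities with integer coefficients and integer variables, some of which may be existentially quantified.

**Definition 3.3** Let $q$ be a state and $\chi(e,x)$ a linear condition. The pair $(q,\chi)$ is a *chart* for $T$ if $\chi(e,x)$ implies $e\in\mathbb N^j$ and $[T(e)]=(q,x)$. The chart *covers* $e$ if $\chi(e,x)$ holds for some $x$.

### 3.5 The Repetitive Structure of Runs

**Lemma 3.1** *If $T$ has $j$ stars and size at most $s$, then each $e\in\mathbb N^j$ is covered by a chart with $O(j+1)$ variables and inequalities and with coefficients bounded by $\mathrm{poly}(n,s)$.*

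*Proof sketch.* On a periodic input each phase settles into a few cycles. The numbers of turns for which all tests come out as before form a polyhedron. See the Appendix. □

**Lemma 3.2** *There are a constant $t$ and a polynomial $K(n,s)\ge1$ with the following property. Let $c$ be reachable, let $T$ have size at most $s$, and let more than $t$ entries of $e$ exceed $K(n,s)$. Then there is an integer vector $\kappa\ne0$, with at most $2k$ nonzero entries, such that $e\pm\kappa\ge0$ and*
$$c\cdot T(e+\kappa)=c\cdot T(e-\kappa)=c\cdot T(e).$$

*Proof sketch.* Many large exponents give many ways to add turns without disturbing the free counter. Their effects on the other counters are linearly dependent. See the Appendix. □

**Corollary 3.1** *If $T$ has size at most $s$, then for each $e$ there is an $e'$ with $[T(e')]=[T(e)]$ in which at most $t$ entries exceed $K(n,s)$.*

*Proof.* Because of the clock, only finitely many vectors give this configuration. Take $e'$ among them with the largest sum of squares. For $\kappa\neq0$ one of $e'\pm\kappa$ has a larger sum of squares, so Lemma 3.2 cannot apply. □

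A *neighbor* of a word $v$ is a word of the same length that is a concatenation of at most five factors of $v$. There are polynomially many in $|v|$.

**Lemma 3.3** *There is a polynomial $R_0=R_0(n)$ with the following property. Suppose $c$ is reachable and no lexicographically smaller neighbor $v'$ of $v$ has $c\cdot v'=c\cdot v$. Then $v$ is an instance of a pattern of size at most $R_0$.*

*Proof sketch.* If a loop can be moved either way between two places, one of the moves makes the word smaller, unless everything in between is a power of that loop. See the Appendix. □

## 4 Decomposing the Behavior Graph

We assume until Section 4.5 that $n$ is known. Put
$$R_1=R_0K(n,R_0),\qquad R_2=tR_0+(t+1)R_1,\qquad R=R_2K(n,R_2).$$
A pattern is *normal* if it has at most $t$ stars, starred words of length at most $R_0$, and size at most $R$.

A *small family* consists of all linear conditions with at most a constant number of variables and inequalities and with coefficients bounded by a polynomial in $n$. It has polynomially many members, which can be listed. We use three small families, whose bounds are chosen in the following order.

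- $\mathcal C$ contains the conditions given by Lemma 3.1 for patterns with at most $t$ stars and size at most $R+1$.
- $\mathcal G$ contains the *guards* built in Lemma 4.2.
- $\mathcal R$ contains the rule conditions built in Lemma 4.1 and Theorem 4.1.

The bounds depend only on $k$, $r$ and $n$, so the learner knows all three families.

### 4.1 The Register Machine

The control states of a hypothesis form a set $P$ of normal patterns. In state $T$ the registers hold an exponent vector $e$ for $T$. The initial state is the empty pattern.

A *transition rule* is a tuple $(T,a,\rho,T')$ with $T,T'\in P$, $a\in\Sigma$ and $\rho\in\mathcal R$. On the letter $a$ it allows a move from $(T,e)$ to $(T',e')$ if $\rho(e,e')$ holds, $e'\ge0$ and $|T'(e')|=|T(e)|+1$. The machine takes the first rule in a fixed order that allows a move, and the lexicographically least $e'$. If no rule allows a move, the machine is *stuck* and rejects.

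An *acceptance rule* is a pair $(T,\rho)$ with $T\in P$ and $\rho\in\mathcal R$. A run ending in $(T,e)$ accepts if $\rho(e)$ holds for one of the acceptance rules of $T$. The rule is *sound* if $\rho(e)$ implies $T(e)\in L$.

No register exceeds the length of the input. Integer programming in a fixed number of variables takes polynomial time [Len83], so on inputs of length $m$ each rule is processed in time $\mathrm{poly}(\log n,\log m)$.

**Lemma 4.1** *If $T$ is normal and $T(e)\in L$, then some sound acceptance rule applies to $(T,e)$.*

*Proof.* Let the chart $(q,\chi)$, with $\chi\in\mathcal C$, cover $e$. The counter vector of $[T(e)]$, without the clock, lies in a set $b+\sum\mathbb Np_i\subseteq\mathrm{Acc}_q$ with at most $(2n+1)^k$ distinct $p_i$. Take its lexicographically least vector of coefficients.

By Cramer's rule, any $k+1$ of the $p_i$ satisfy a nontrivial integer relation with coefficients of absolute value at most $k!\,n^k$. If $k+1$ of our coefficients exceeded this number, that relation could be both added and subtracted, contradicting the choice. So at most $k$ do, and we absorb the other terms into $b$. This gives a subset $Z\subseteq\mathrm{Acc}_q$ that contains our vector and has at most $k$ periods and polynomial entries. The required condition on $f$ is that $\chi(f,x)$ holds for some $x$ which, without the clock, lies in $Z$. □

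### 4.2 Flattening a Connector

Let $T_{<i}$ be the part of $T$ that precedes the connector $u_i$. Its instances ignore the later exponents.

**Lemma 4.2** *For each normal $T$ and each $e$ there is a guard $G\in\mathcal G$, true of $e$, with the following property. Whenever $G(f)$ holds and $|v|=|v'|\le R+1$, we have for every $i$*
$$[T_{<i}(e)\,v]=[T_{<i}(e)\,v']\ \Longrightarrow\ [T_{<i}(f)\,v]=[T_{<i}(f)\,v'].$$

*Proof.* Let $N=R+1$. Call two configurations *alike* if they have the same state and each counter is equal in both, above $2N$ in both, or below $-2N$ in both. For each $i$ take a chart for $T_{<i}$ that covers $e$, and add constraints saying that its configuration and $[T_{<i}(e)]$ are alike. Let $G$ be the conjunction, with the counter variables quantified.

Configurations $c,c'$ that are alike make the same transitions on any word of length at most $N$. This is because a counter in which they differ keeps its sign until it is reset, and is equal in both afterwards. Such a counter ends with absolute value above $N$ exactly when it was not reset. So if $c\cdot v=c\cdot v'$, either both words reset it and leave the same value, or neither resets it and both change it by the same amount. In either case it has the same value in $c'\cdot v$ and $c'\cdot v'$. The state and the remaining counters also agree. □

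**Lemma 4.3** *There is a procedure FLATTEN that takes a word $u$ and an oracle for a set $X\subseteq\Sigma^{|u|}$ containing $u$. Suppose that for some reachable $c$, membership of $v$ in $X$ depends only on $c\cdot v$. Then in time $\mathrm{poly}(n,|u|)$ it returns a word $v\in X$ and a pattern $V$ of which $v$ is an instance. The pattern has at most $t$ stars, starred words of length at most $R_0$, and size at most $R_1$.*

*Proof.* At most $n(4|u|+2)^k$ configurations lie within $|u|$ steps of $c$, so $X$ has a deterministic finite automaton of polynomial size. Angluin's algorithm [Ang87] learns such an automaton in time polynomial in its size and in the length of the counterexamples. We run it on $X$ and answer each conjecture $D$ ourselves.

1. If $D$ rejects $u$, return $u$ as a counterexample. Otherwise let $v$ be the least word of length $|u|$ that $D$ accepts.
2. If $v\notin X$, return $v$.
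3. If a smaller neighbor of $v$ lies in $X$, return that neighbor.
4. Otherwise stop.

Each returned word is a true counterexample, and a correct conjecture leads to step 4. So we stop in polynomial time, with a word $v\in X$ to which Lemma 3.3 applies.

By dynamic programming, write $v=y_1^{g_1}\cdots y_j^{g_j}$ with $\sum|y_i|$ least. This sum is at most $R_0$. Now repeatedly change at most $2k$ of the exponents so that the word stays in $X$ and $\sum g_i^2$ increases. There are polynomially many changes to try each time, and at most $|u|^2$ are made. When none is left, Lemma 3.2 shows that at most $t$ exponents exceed $K(n,R_0)$. Keep these as stars, write the other powers out, and return the current word with this pattern. □

### 4.3 A Decomposition Algorithm

Initially $P$ contains only the empty pattern. The hypothesis always has *all* transition and acceptance rules over $P$ that have not been deleted. For each pair $(T,a)$ the learner keeps a set of *tests* $(f,z)$, initially empty. A pattern $U$ with the same stars as $T$ *passes* the test if
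$$U(f)\,z\in L\iff T(f)\,a\,z\in L.$$

The learner repeatedly submits its hypothesis. On receiving a counterexample $w=a_1\cdots a_l$ it runs the hypothesis on $w$. If the run is stuck at $(T,e)$ on a letter $a$, it calls EXTEND$(T,e,a)$, given below.

Otherwise let $(T_i,e^{(i)})$ be the state and registers after $i$ letters. Let $b_i$ say whether $T_i(e^{(i)})\,a_{i+1}\cdots a_l$ is in $L$. Then $b_0$ is the correct answer for $w$. There are two cases.

- **$b_l\ne b_0$.** Binary search finds an $i$ with $b_{i-1}\ne b_i$. The learner deletes the rule used at step $i$ and records the test $(e^{(i-1)},a_{i+1}\cdots a_l)$ for $(T_{i-1},a_i)$.
- **$b_l=b_0$.** The answer of the hypothesis differs from $b_l$. Sound acceptance rules are never deleted, so by Lemma 4.1 the hypothesis must have accepted although $T_l(e^{(l)})\notin L$. The learner deletes an acceptance rule that applied, and this rule is unsound.

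```
EXTEND(T, e, a):
  for each guard G that is true of e do
    U := T with the letter a appended
    for each connector u_i of U, from right to left, do
      X := the words v of length |u_i| such that U, with v in place
           of u_i, passes every test (f,z) of (T,a) that satisfies G(f)
      (v, V_i) := FLATTEN(u_i, X)
      if FLATTEN exceeds any bound of Lemma 4.3 then go to the next G
      replace u_i by v in U
    end for
    W := U with each connector replaced by its pattern V_i
    add to P every pattern obtained from W by keeping at most t stars
        and fixing the other exponents at values at most K(n,R_2)
  end for
```

Membership in $X$ is decided by membership queries. The pattern $W$ has size at most $R_2$ and at most $t(t+2)$ stars. So the added patterns are normal, and their number is bounded by a polynomial in $n$ that does not depend on $P$.

### 4.4 The Progress Theorem

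Say that $P$ *realizes* a pair $(q,\chi)$, with $\chi\in\mathcal C$, if it is a chart for some pattern in $P$. The learner need not know which pairs are realized.

**Theorem 4.1** *After each call of EXTEND, $P$ realizes a pair that it did not realize before.*

*Proof.* Consider the iteration for the guard $G$ that Lemma 4.2 gives for $T$ and $e$.

When $u_i$ is treated, the part of $U$ to its left is still $T_{<i}$. Membership of $v$ in $X$ is determined by the configurations $[T_{<i}(f)\,v]$ with $G(f)$. By Lemma 4.2 these are determined by $[T_{<i}(e)]\cdot v$. Moreover $u_i\in X$, since $Ta$ passes all tests and each replacement keeps passing those with $G(f)$. So every call of FLATTEN succeeds, and the final $U$ passes all tests with $G(f)$.

The word $U(e)$ is an instance of $W$. By Corollary 3.1, one of the added patterns $T'$ has an instance with $[T'(e')]=[U(e)]$. Both $U$ and $T'$ have at most $t$ stars and size at most $R+1$. Choose a chart $(q,\chi)$ for $U$ that covers $e$, and a chart $(q,\chi')$ for $T'$ that covers $e'$, with $\chi,\chi'\in\mathcal C$. We claim that $(q,\chi')$ is new.

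Suppose it was already a chart for some $T''\in P$. Let
$$\rho(f,f')\ :\quad G(f)\ \wedge\ \exists x\,\big(\chi(f,x)\wedge\chi'(f',x)\big).$$
Whenever $\rho(f,f')$ holds we have $[U(f)]=[T''(f')]$, and in particular $|T''(f')|=|T(f)|+1$. Since $\rho(e,e')$ holds, the rule $(T,a,\rho,T'')$ would allow a move from $(T,e)$. The machine was stuck, so this rule had been deleted.

Its deletion recorded a test $(f,z)$ such that, for some $f'$ with $\rho(f,f')$, exactly one of $T(f)\,a\,z$ and $T''(f')\,z$ is in $L$. But $[T''(f')]=[U(f)]$, so $U$ fails this test although $G(f)$ holds. This is a contradiction. □

### 4.5 Complexity of the Learning Algorithm

By Theorem 4.1 there are at most $n|\mathcal C|$ calls of EXTEND. Hence only $\mathrm{poly}(n)$ patterns and rules ever appear. Every other counterexample deletes a rule for good. The learner therefore reaches a correct hypothesis after $\mathrm{poly}(n)$ equivalence queries, and it records $\mathrm{poly}(n)$ tests.

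A deletion costs $O(\log m)$ membership queries, and a call of EXTEND costs $\mathrm{poly}(n)$. Every queried word has the length of some counterexample. Running a hypothesis takes time $\mathrm{poly}(n,\log m)$ per letter. These give the stated bounds.

If $n$ is unknown, try successive values starting from $\max(2,|\Sigma|)$. End a trial when it exceeds its bound on equivalence queries or finds no acceptance rule to delete. Since FLATTEN is cut off, every trial obeys the bounds for its own value of $n$. A trial succeeds no later than at the true value. This proves Theorem 1.1. □

## 5 The Limits of Efficient Learning

We now prove Theorem 1.2. The assumption provides functions $F_\sigma:\{0,1\}^\lambda\to\{0,1\}$, with circuits of depth $O(\log\lambda)$ and bounded fan-in. For a random key $\sigma$, no probabilistic polynomial time algorithm with oracle access can distinguish $F_\sigma$ from a random function. Such families exist under the decisional Diffie–Hellman assumption [NR04]. By Barrington's theorem [Bar89], each $F_\sigma$ has a branching program of width five. We pad these programs to a common polynomial length $\ell$.

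### 5.1 The Hard Languages

Fix a constant $D$ and, for large $\lambda$, take $D$ distinct primes between $\lambda$ and $2\lambda$. For $i\ge0$ and $1\le j\le\lambda$, let $\langle i,j\rangle\in\{0,1\}^\lambda$ list the residues of $i$ and then $j$, in fixed binary fields, padded with zeros. The *password* of $i$ is
$$p(i)=F_\sigma(\langle i,1\rangle)\cdots F_\sigma(\langle i,\lambda\rangle).$$
Put $s=\lambda\ell$, and for $z\in\{0,1\}^\lambda$ let
$$w(i,z)=1^{si}\,0\;(1^i0)^\ell z_1\;(1^i0)^\ell z_2\cdots(1^i0)^\ell z_\lambda\;1^i .$$
The language $L_\sigma$ consists of the words $w(i,p(i))$.

A finite control can check everything except that the $s$ middle blocks and the last block all have $i$ ones. It counts the initial ones modulo $s$. During each middle block it counts modulo the one prime, if any, needed by the current layer of the branching program, and then advances the program. It remembers whether any $z_j$ was wrong. This takes $O(s\lambda)$ states, so $n\le\lambda^b$ with $b$ independent of $D$.

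The counters check the block lengths. In each case acceptance requires all counters to be zero.

(a) The first counter is loaded with $i$. Each middle block moves the contents from one counter to the other, and tests check that the block ends exactly when the source is empty. The last block empties the remaining counter. There are at most $s+2$ phases.

(b) Two partially blind counters make the same moves. Their sum is $i$, so no middle block has more than $i$ ones. The third counter is loaded with $si$ and decremented on every 1 of the middle blocks. It ends at zero only if each of these blocks has exactly $i$ ones. It is never tested and reverses once, so it may be of any of the four kinds.

(c) Each of $s+1$ blind counters is loaded with $i$ and decremented during its own block.

In all three cases the counter values on any word are independent of $\sigma$, so queries for them can be answered without the key.

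### 5.2 The Reduction

Suppose an efficient learner succeeds with probability at least $2/3$ and asks at most $(n+\log m)^c$ equivalence queries, counting its final hypothesis. Take $D=bc+3$. Our counterexamples will have length polynomial in $\lambda$, so for large $\lambda$ the learner needs at most $\lambda^{bc+1}$ equivalence queries.

Given an oracle for a function $F$, we simulate the learner within its bounds on time and queries. We answer membership queries by computing passwords from $F$. At each equivalence query we take the next $\lambda$ unused indices $i$. All of them are below $\lambda^D$, so their residue vectors are distinct. For each index we evaluate the hypothesis on $w(i,p(i))$ and on $w(i,z)$ for a new random $z$. If one of these words is misclassified, we return it. Otherwise we stop and declare $F$ pseudorandom.

If $F=F_\sigma$, we make this declaration with probability at least $2/3$.

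Let $F$ be random. Call a residue vector *fresh* until it is used at an equivalence query. Modify the simulation to answer "no" to every query $w(i,z)$ whose index has a fresh residue vector. The passwords of fresh vectors are then uniform and independent of the learner's view. So each such answer is wrong with probability $2^{-\lambda}$, and the modification matters with negligible probability.

At an equivalence query, suppose the hypothesis accepts a fraction $\alpha$ of the words $w(i,z)$ for one of the new indices $i$. It classifies both of our words correctly with probability at most $\alpha(1-\alpha)+2^{-\lambda}\le1/2$. These events are independent for the $\lambda$ indices. So we declare $F$ pseudorandom with negligible probability. The simulation thus distinguishes the two cases in polynomial time, contrary to the assumption. □

## Appendix

### Segments and Foldings

A run from a reachable configuration can be cut into at most $r$ phases. In each phase consider the counters that are not free. For an untested one, mark its last reset in the phase, if there is one. A tested one is monotone, and we mark the at most two steps at which its sign changes.

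Removing the marked steps leaves at most $r(2k+1)$ *segments*. In a segment, each counter other than the free one is of one of three types:

- *steady*: monotone and of constant sign;
- *silent*: neither tested nor reset;
- *discarded*: not tested until after a reset that follows the segment.

The clock is silent. Write $h$ for the value of the free counter, and call $|h|$ the *height*.

The *frozen machine* of a segment consists of the control and the free counter. Tests of steady counters return their signs in the segment, and tests of silent or discarded counters return zero. An *edge* is a triple consisting of a state, a letter and a sign of $h$. It determines the next state and all instructions. The *effect* of a sequence of edges is its total change to the steady and silent counters, a vector with at most $k-1$ entries. If the sequence does not reset $h$, its *drift* is its total change to $h$.

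**Lemma A.1** *Replace a segment by another run of its frozen machine that uses only edges of the segment, has the same effect, and has the same state and value of $h$ at each end. The resulting word leads to the same final configuration.*

*Proof.* Each steady counter still moves monotonically between the same two values, so it keeps its sign. Silent and discarded counters are not tested. So the new piece is a run of the automaton. At its end only discarded counters can differ, and these are reset before they are tested. □

A *folding* writes a run as $\pi_0\theta_1^{\mu_1}\pi_1\cdots\theta_j^{\mu_j}\pi_j$. Each *cycle* $\theta_i$ is a nonempty sequence of edges that returns to its first state, and each power lies within one segment. One copy of $\theta_i$ is a *turn*. The *size* of the folding is $\sum|\pi_i|+\sum|\theta_i|$.

**Lemma A.2** *Let $T$ have $j$ stars and size at most $s$. The run on $T(e)$ from a reachable configuration has a folding with $O(j+1)$ cycles and size $\mathrm{poly}(n,s)$. Each power lies within the input supplied by one star $y^*$, and each turn reads whole copies of $y$.*

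*Proof.* Put into the $\pi_i$ the connectors and the constantly many copies of starred words that do not lie within a segment. What remains is $O(j+1)$ groups, in each of which one frozen machine reads a power of one word $y$. It suffices to fold each group with two cycles.

Let that machine read $y^\omega$. A *node* is a state together with a position in $y$, and there are $\nu\le n|y|$ nodes. While $h$ stays nonzero its sign is fixed, so the node determines the edge. During that time the edges follow a sequence $\pi\theta^\omega$ with $|\pi|+|\theta|\le\nu$. This describes the run up to its first zero.

Now consider an excursion from zero. If it lasts more than $\nu+1$ steps, it has completed a turn of such a $\theta$ without reaching zero, so $\theta$ has no reset of $h$. It can return only if $\theta$ lowers the height, and then it does so within $\nu(\nu+1)$ further steps.

If two of the first $\nu+1$ visits to zero occur at the same node, the run is periodic from there. Otherwise there are at most $\nu$ visits, and the last excursion never returns. In both cases the run from its first zero has the form $\pi'\theta'^\omega$ with $|\pi'|+|\theta'|=O(\nu^3)$.

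The lengths of both cycles are multiples of $|y|$. Rotate them to begin at the start of a copy of $y$, and move incomplete turns into the $\pi_i$. □

### Proof of Lemma 3.1

Fold the run on $T(e)$ by Lemma A.2, and write out the powers with fewer than two turns. Keep the transitions and their test results fixed, and regard the remaining $\mu_i\ge2$ as variables. The exponents of $T$ are affine functions of $\mu$.

The value of each counter is also affine in $\mu$ at the following places: the start of each $\pi_i$, the start of the first, second and last turn of each $\theta_i$, and the end of the run. Indeed a cycle either adds a constant on each turn, or resets the counter and leaves a constant.

The tests of a counter along one $\pi_i$, or along one turn, give the prescribed results exactly when its starting value lies in a certain interval. This is because each test before the first reset fixes the sign of the starting value plus a constant, and later tests do not depend on that value. From the second turn on, the starting values form an arithmetic progression. So for a cycle it suffices to impose the interval at the first, second and last turn.

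Let $\chi$ consist of these constraints and the equations for the exponents and the final counter values, with $\mu$ quantified. Let $q$ be the last state of the run. Then $(q,\chi)$ is a chart that covers $e$. It has $O(j+1)$ variables and inequalities, and its coefficients are polynomial in the size of the folding. □

### Hills

Fix a threshold $\Delta\ge1$. A *hill* is a maximal piece of a segment in which all heights exceed $\Delta$. On a hill, $h$ has constant sign and is not reset. A hill is *inner* if it contains neither end of the segment. An inner hill begins at height $\Delta+1$, and it ends at that height unless the next step resets $h$.

Suppose an inner hill lies within a folding of size $S$ whose cycles have length at most $\ell$. Suppose also that, for some $M\ge1$, it rises above
$$H=\Delta+1+(M+3)S. \tag{1}$$
Between its start and its top, the $\pi_i$ and at most two incomplete turns account for a rise of at most $3S$. Cycles with fewer than $M$ complete turns there account for at most $MS$. So before its top the hill contains $M$ consecutive turns of a cycle $\theta$ that raises the height by some $d>0$. Unless a reset of $h$ follows the hill, the same argument gives $M$ turns, after the top, of a cycle $\theta'$ that lowers the height by some $d'>0$.

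The *pump* of the hill consists of $d'$ extra turns of $\theta$ and $d$ extra turns of $\theta'$. If a reset follows the hill, it consists of one extra turn of $\theta$. Its effect has entries of absolute value at most $2\ell^2$.

The pump may be applied $\gamma$ times for any integer $\gamma$ with
$$|\gamma|\,\ell\le M,\qquad |\gamma|\,\ell^2\le\Delta, \tag{2}$$
where negative $\gamma$ means removing turns. There are enough turns to remove, and heights fall by at most $\Delta$, so the sign of $h$ is unchanged. The result is a run of the frozen machine that rejoins the old run no later than one step after the hill.

### Proof of Lemma 3.2

Fold the run by Lemma A.2, with size at most $S=\mathrm{poly}(n,s)$. Put
$$\Lambda=k!\,(2S^2)^k,\qquad M=\Lambda S,\qquad \Delta=(k+1)\Lambda S^2,$$
and define $H$ by (1). By Cramer's rule, for $j\le k$, any $j+1$ vectors in $\mathbb Z^j$ with entries bounded by $2S^2$ satisfy a nontrivial integer relation with coefficients bounded by $\Lambda$.

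Call a power *long* if it has at least $\Phi=2H+2M+1$ turns. Call it *level* if its cycle resets $h$ or has drift zero. In a power that is not level, at most $2H+1$ turns start at height $H$ or less, and the other turns form at most two blocks. If it is long, it therefore has $M$ consecutive turns inside a hill that rises above $H$. Assign the power to that hill.

Let $K=S(\Phi+1)$ and $t=3k(k+1)\,r(2k+1)$. A star with exponent above $K$ contains a long power, and we choose one in each such star. Some segment contains more than $3k(k+1)$ chosen powers. One of the following cases holds in it.

1. **At least $k$ chosen powers are level.** Take a relation $(\gamma_i)$ among the effects of $k$ of their cycles, and add $\gamma_i$ turns to the $i$th. A level power ends at the same value of $h$ after any positive number of turns.

2. **At least $k+1$ are assigned to one hill.** Take a relation among the vectors (effect, drift) of $k+1$ of their cycles, and add turns accordingly. Heights change by at most $(k+1)\Lambda S\le\Delta$, and the total drift is unchanged.

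3. **Neither holds.** Then powers are assigned to at least $3k+2$ hills, of which at least $3k$ are inner. Take every third of these to get $k$ hills. Between any two of them lie turns from two different stars, so no star meets two of them. Take a relation among the effects of their pumps, and apply the $i$th pump $\gamma_i$ times. Condition (2) holds with $\ell=S$.

In each case Lemma A.1 applies, both for $(\gamma_i)$ and for $(-\gamma_i)$. The new words are $T(e+\kappa)$ and $T(e-\kappa)$, and at most $2k$ stars are changed. Finally $\kappa\ne0$. In the first two cases the cycles lie in distinct stars, and in the third all changes within one star have the same sign. □

### Proof of Lemma 3.3

A folding of the run gives a pattern of the same size. So it suffices to fold each segment with polynomial size. Put $\Delta=n^2$.

**Hills and low pieces.** Consider either a hill or a piece of the segment whose heights are bounded by some number $H$. A *node* is a state in the first case, and a pair (state, $h$) in the second. In both cases the node and the letter determine the edge and the next node. Let $\nu$ be the number of nodes. We claim that the piece has a folding of size $\mathrm{poly}(\nu)$ whose cycles are *simple*, that is, return to their first node without otherwise repeating a node.

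The *kind* of an occurrence of a simple cycle consists of its first node, its effect and, on a hill, its drift. There are at most $\nu(2\nu+1)^k$ kinds. By Lemma A.1, an occurrence can be replaced by any other of the same kind in the piece. On a hill this uses the fact that simple cycles have length at most $n\le\Delta$. The two occurrences have equal length because of the clock. Since $v$ has no smaller neighbor with the same final configuration, they read the same word.

Suppose two disjoint occurrences of one kind read $z$, with the word $u$ between them. Then $u$ also leads from their first node back to that node. Lemma A.1 lets us replace $zuz$ by $zzu$ or by $uzz$, since on a hill this changes heights by at most $n$. Both results are neighbors of $v$. Hence $uz\le zu$ and $zu\le uz$, so $u$ commutes with $z$ and is a prefix of $z^\omega$. The walk on $u$ therefore follows the cycle. As this walk is closed and the cycle is simple, $u$ is a power of $z$.

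Now scan the piece from the left until a node repeats, take the maximal power of the simple cycle just found, and continue after that power. By the previous paragraph no kind is found twice. Each round, and the final remainder, adds at most $\nu$ to the size. This proves the claim.

**Tall hills.** Let $S=\mathrm{poly}(n)$ be the size bound just obtained for hills. Put $M=n+1$, define $H$ by (1), and call a hill *tall* if it rises above $H$. Each tall inner hill has a pump, and (2) holds with $\ell=n$ and $\gamma=\pm1$.

Suppose two tall inner hills had pumps with the same effect. Adding the pump in the earlier hill and removing it in the later one gives a word $v^+$. The opposite change gives $v^-$. Each duplicates or deletes at most four factors, so both are neighbors of $v$. By Lemma A.1 both lead to $c\cdot v$.

Let $z$ be the word read by the rising cycle $\theta$ of the earlier hill. From the start of its $M$ turns, the run keeps going round $\theta$ for as long as the input follows $z^\omega$. During that time it cannot reset $h$. Nor can it complete a turn of $\theta'$, since every nonempty closed walk along the simple cycle $\theta$ raises the height. So the input departs from $z^\omega$ no later than the first of the $M$ turns of $\theta'$, or the reset after the hill. All the other changes can be placed after that point. Thus
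$$v=u\,z^M z'b\cdots,\qquad v^\pm=u\,z^{M\pm j}z'b\cdots,$$
where $j\ge1$, the word $z'$ is a prefix of $z^\omega$, and the letter $b$ differs from the letter $b'$ that continues this prefix. If $b<b'$ then $v^-<v$, and otherwise $v^+<v$. Either contradicts the hypothesis.

Hence the segment has at most $(4n^2+1)^k+2$ tall hills, each with a folding of size at most $S$. Remove them, together with the steps that enter and leave them. The remaining pieces have heights at most $H$, so the claim applies to each with $\nu\le n(2H+1)$. The total size is polynomial in $n$. □

## References

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75, 1987.

[AK95] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences* 50, 1995.

[Bar89] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences* 38, 1989.

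[BR87] P. Berman and R. Roos. Learning one-counter languages in polynomial time. *FOCS*, 1987.

[BPS22] V. Bruyère, G. A. Pérez and G. Staquet. Learning realtime one-counter automata. *TACAS*, 2022. arXiv:2110.09434.

[CLL+19] W. Czerwiński, S. Lasota, R. Lazić, J. Leroux and F. Mazowiecki. The reachability problem for Petri nets is not elementary. *STOC*, 2019.

[FB93] A. Fahmy and A. Biermann. Synthesis of real time acceptors. *Journal of Symbolic Computation* 15, 1993.

[FR95] A. Fahmy and R. Roos. Efficient learning of real time one-counter automata. *ALT*, 1995.

[FR96] A. Fahmy and R. Roos. Efficient learning of real time two-counter automata (extended abstract). *ALT*, 1996.

[Gre78] S. Greibach. Remarks on blind and partially blind one-way multicounter machines. *Theoretical Computer Science* 7, 1978.

[Iba78] O. Ibarra. Reversal-bounded multicounter machines and their decision problems. *Journal of the ACM* 25, 1978.

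[KT10] E. Kopczyński and A. W. To. Parikh images of grammars: complexity and applications. *LICS*, 2010.

[Len83] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research* 8, 1983.

[LS05] J. Leroux and G. Sutre. Flat counter automata almost everywhere! *ATVA*, 2005.

[MPS25] P. Mathew, V. Penelle and A. V. Sreejith. Learning deterministic one-counter automata in polynomial time. arXiv:2503.04525, 2025.

[NR04] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM* 51, 2004.

[QR05] S. Qadeer and J. Rehof. Context-bounded model checking of concurrent software. *TACAS*, 2005.

[RS93] R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation* 103, 1993.
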